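\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Qo}{\mathsf{Q}}
\newcommand{\Ro}{\mathsf{R}}
\newcommand{\sfat}{\mathsf{sfat}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online learning implies stability with subexponential overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Quek and Smolin showed that a class of real-valued functions or quantum states whose sequential fat-shattering dimension at scale $2\zeta$ is $d$ has a \emph{stable} learner. From about $(4/\zeta)^d$ examples with $\zeta$-imprecise labels, its output lands with probability about $\zeta^d$ in a fixed sup-norm ball of radius $11\zeta$ around an accurate hypothesis. They asked whether this exponential cost can be reduced.

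Under the same single-scale hypothesis, and with the same radius and accuracy, we raise the probability to $0.99$ and lower the sample size to $\exp(\widetilde O(\sqrt d/\zeta))$. For every constant $K$, radius $O(K\zeta)$ needs only $\exp(\widetilde O((d/\zeta^2)^{1/K}))$ examples. A logarithmic factor in the radius makes the sample size quasi-polynomial, and it is polynomial whenever the dimension grows polynomially in the inverse scale. For $n$-qubit states we determine the sample complexity up to constants: stable learning with radius and tolerance $O(\zeta)$ and loss $\alpha$ takes $\Theta(n^2/(\alpha\zeta^4))$ examples.
\end{abstract}

\section{Introduction}

Full tomography of an $n$-qubit state is exponentially expensive. Predicting most measurements from a fixed distribution is not: a number of examples linear in $n$ is enough~\cite{Aar07}. But two laboratories that run such a learner on independent data may return very different hypotheses. A \emph{stable} learner avoids this. Its output is close to one fixed hypothesis on \emph{every} measurement, including those that the data never touch.

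Stability was introduced for Boolean classes by Bun, Livni and Moran~\cite{BLM20}. Arunachalam, Quek and Smolin~\cite{AQS21} extended it to quantum states and real-valued classes, and proved that it follows from online learnability. This is the one step in their chain of implications that has an exponential overhead, and their second open question asks for an improvement.
\begin{center}
\emph{How many examples does it take to make an online-learnable class stable?}
\end{center}

\subsection{Background: the model}

\noindent\textbf{Imprecise examples.} Let $\Cc\subseteq[0,1]^\X$. A learner receives independent examples $(x,y)$, where $x$ is drawn from an unknown distribution $D$ and $y$ is within $\zeta$ of $c(x)$ for an unknown $c\in\Cc$. The label errors may be biased and may depend on $x$ in any way. In the quantum case $x$ is a two-outcome measurement $E$, and $c(E)=\Tr(E\rho)$.

\smallskip
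\noindent\textbf{Stability.} A learner is $(T,\eta,r)$-\emph{stable} if, given $T$ examples, its output is with probability at least $\eta$ within sup-norm distance $r$ of a function $h$ that does not depend on the sample. It has \emph{loss $\alpha$ at tolerance $a$} if this center satisfies $\Pr_{x\sim D}[|h(x)-c(x)|>a]\le\alpha$.

\smallskip
\noindent\textbf{Online learning.} Online learnability is governed by the sequential fat-shattering dimension $\sfat_\gamma(\Cc)$~\cite{RST10}. For $d=\sfat_{2\zeta}(\Cc)$, the main theorem of~\cite{AQS21} (Theorem~4.6 there) gives a stable learner with loss $\alpha$ and
\begin{equation}\label{eq:old}
T=O\Big((4/\zeta)^{d+1}\,\frac{d\ln(1/\zeta)}{\alpha}\Big),\qquad \eta=\frac{\zeta^d}{2(d+1)},\qquad r=11\zeta,\qquad a=12\zeta .
\end{equation}

\subsection{Overview of main results}

Our main result improves both $T$ and $\eta$. Below, $\widetilde O$ hides powers of $\log(d/\zeta)$.

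\begin{result}\label{res:main}
Let $\alpha,\beta,\zeta\in(0,1/2]$, $d\ge1$ and $\sfat_{2\zeta}(\Cc)\le d$. Then $\Cc$ has a deterministic $(T,1-\beta,r)$-stable learner with loss $\alpha$ at tolerance $a$ and $T\le N\log(1/\beta)/\alpha$, in each of the following regimes.
\begin{enumerate}
\item For every fixed integer $K\ge2$:
\[
r<(4K+3)\zeta,\qquad a=(4K+4)\zeta,\qquad N=\exp\big(\widetilde O_K((d/\zeta^2)^{1/K})\big).
\]
\item $r,a=O(\zeta\log(d/\zeta))$ and $N=\exp(O(\log^2(d/\zeta)))$.
\item If $\sfat_\gamma(\Cc)\le\Gamma\gamma^{-p}$ for all $\gamma\in(0,1)$, where $\Gamma\ge1$ and $p>0$: any $r\in(0,1)$, with $a=2\zeta+2r$ and $N=(2\Gamma/r)^{O_p(1)}$.
\end{enumerate}
\end{result}

The case $K=2$ has the radius and tolerance of~\eqref{eq:old}, with $\sqrt d$ in place of $d$ in the exponent. For fixed $\zeta$ and any constant $\eps>0$, radius $O(\zeta)$ costs only $\exp(O(d^{\eps}))$ examples. The sample size in item~1 is below that of~\eqref{eq:old} once $d$ exceeds $\zeta^{-2/(K-1)}$ by a polylogarithmic factor. For smaller $d$, item~1 improves only the probability. Items~1 and~2 assume nothing about scales below $2\zeta$, where the dimension may be infinite.

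For the class of all quantum states we find the exact rate.

\begin{result}\label{res:quantum}
Fix $B\ge3$. For sufficiently small $\zeta,\alpha$ and $n\ge C\ln(1/\zeta)$, with $C$ an absolute constant, the least $T$ for which $n$-qubit states have a $(T,3/4,B\zeta)$-stable learner with loss $\alpha$ at tolerance $B\zeta$ is
\[
\Theta_B\Big(\frac{n^2}{\alpha\zeta^4}\Big).
\]
The learner is an explicit convex program that outputs a density matrix and is stable in trace distance.
\end{result}

Here $d=O(n/\zeta^2)$~\cite{ACHKN18}, and~\eqref{eq:old} is exponential in $n$. Result~\ref{res:quantum} shows that stability has a quadratic price in $n$ over PAC learning. It also shows that no general high-probability bound with radius and tolerance $O(\zeta)$ can be $o(d^2/\alpha)$.

\subsection{Proof techniques and further contributions}

\paragraph{1. Resampling the target.} By the minimax theorem we may assume that the target and the distribution come from a known prior. Starting from the target itself, we alternate two averaging operations. One averages over the posterior given the sample, and so produces a function that a learner can compute. The other averages over the sample given the target, and so produces a candidate center. The iterates form a martingale, and an online learner shows that some step of it is small. At that step a learner is close to a center.

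\paragraph{2. Retaining and forgetting examples.} With only one scale under control, each round of this process can lose about $\zeta$ in accuracy, and there are more than $d$ rounds. We therefore \emph{retain} a prefix of the sample in every round, which keeps all iterates consistent with the data. The center now depends on the retained examples. We show that shortening the prefix by a polynomial factor erases this dependence, at a cost of $O(\zeta)$ in the radius, however many rounds have used longer prefixes in between.

\paragraph{3. A binomial schedule.} With $L$ prefix lengths we can schedule $\binom{K+L}{K}-1$ rounds so that $K$ erasures suffice at every moment. The logarithm of the sample size is proportional to $L$ and the radius is proportional to $K$. This gives the exponent $1/K$.

\paragraph{4. Quantum states.} The upper bound is a standard regularization argument. For the lower bound we use a sweep of Metropolis steps to produce two states that explain the \emph{same} sample, together with a typical measurement that tells them apart.

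\paragraph{Comparison to prior work.} Besides~\cite{AQS21}, the closest results are those of Jung, Kim and Tewari~\cite{JKT20}, who adapt the exponential construction of~\cite{BLM20}, and of Golowich~\cite{Gol21}. Golowich obtains a list version of sup-norm stability, and from it a private agnostic learner, using $2^{\widetilde O(d)}$ examples and with excess error $O(\gamma d)$ for $d=\sfat_\gamma(\Cc)$. For Boolean classes, private learning has polynomial sample complexity~\cite{GGKM21,Lyu25}, now known to be $O(d\log d)$~\cite{MY26}. The factor $d$ in Golowich's error arises in carrying the method of~\cite{GGKM21} over to real values, and our proof does not use that method.

When outputs must coincide exactly, the stability probability cannot in general be boosted towards one~\cite{CMY23}. Replicability with shared randomness is a different requirement. See~\cite{HIY25} for approximate versions, and~\cite{LMPS26} for a lower bound that, like ours, moves randomly between nearby targets. We make no claim about differential privacy. Standard tools are credited where they are used.

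\paragraph{Open questions.}
\begin{enumerate}
\item Do $\mathrm{poly}(d)$ examples suffice for radius $O(\zeta)$ when only one scale is controlled? We prove neither this nor a superpolynomial lower bound.
\item The learner of Result~\ref{res:main} comes from a minimax argument. Is there an explicit one?
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation.} The class $\Cc\subseteq[0,1]^\X$ is nonempty, $\Hi$ is its closed convex hull in the product topology, and $\|\cdot\|$ is the sup norm on $\X$. We write $u_+=\max(u,0)$ and $\Loss_D(h,c,a)=\Pr_{x\sim D}[|h(x)-c(x)|>a]$.

\paragraph{Sequential fat-shattering dimension.} Consider a complete binary tree whose internal nodes carry pairs $(x,a)\in\X\times[0,1]$. It is $\gamma$-shattered by $\Cc$ if every root-to-leaf path has an $f\in\Cc$ with $f(x)\le a-\gamma$ at each left turn and $f(x)\ge a+\gamma$ at each right turn. The largest depth of such a tree is $\sfat_\gamma(\Cc)$, and $\sfat_\gamma(\emptyset)=-1$.

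\begin{definition}[Stable learning]\label{def:stable}
A \emph{$\zeta$-source} for $c\in\Cc$ is a distribution $P$ on $\X\times[0,1]$ with $|y-c(x)|\le\zeta$ almost surely. Its marginal on $\X$ is denoted $D$. A learner $\A$ is \emph{$(T,\eta,r)$-stable with loss $\alpha$ at tolerance $a$} if for every $c\in\Cc$ and every $\zeta$-source $P$ for $c$ there is $h\in[0,1]^\X$ with
\[
\Pr_{S\sim P^T}\big[\|\A(S)-h\|\le r\big]\ge\eta\qquad\text{and}\qquad\Loss_D(h,c,a)\le\alpha .
\]
\end{definition}

This covers every fixed feedback function $\widehat c$ with $\|\widehat c-c\|\le\zeta$, as well as independent random errors. It does not cover errors chosen after seeing the whole sample. Following the notation of~\cite{AQS21}, we take $D$ to be a probability mass function on the arbitrary set $\X$, which avoids questions of measurability.

\paragraph{Excess distance.} For random elements $F,G$ of $[0,1]^\X$ on a countable probability space, put
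\[
\Delta_a(F,G)=\E\big(\|F-G\|-a\big)_+ .
\]
Conditional expectations are taken pointwise, and they preserve the property of being $\Hi$-valued. The triangle inequality and Jensen's inequality give
\begin{align}
\Delta_{a+b}(F,H)&\le\Delta_a(F,G)+\Delta_b(G,H),\label{eq:triangle}\\
\Delta_a\big(\E[F\mid\mathcal G],\E[G\mid\mathcal G]\big)&\le\Delta_a(F,G).\label{eq:jensen}
\end{align}

\section{Robust online prediction and martingale bounds}\label{sec:online}

In this section and the next, $\gamma>0$, $d\ge1$ is an integer, and $\sfat_\gamma(\Cc)\le d$. We first give a regret bound that loses only $\gamma$ per round. It is a variant of the expert construction of~\cite{BPS09,RST10}, which builds on Littlestone's Standard Optimal Algorithm~\cite{Lit88}.

\begin{lemma}[Regret at one scale]\label{lem:regret}
Let $k\ge d$. There is a deterministic rule that in each round $t\le k$ announces $h_t\in[0,1]^\X$ and then receives $(x_t,b_t)\in\X\times\{-1,0,1\}$, such that for all inputs and all $f\in\Hi$,
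\[
\sum_{t=1}^k\Big(b_t\big(f(x_t)-h_t(x_t)\big)-\gamma|b_t|\Big)\le d+1+\sqrt{(kd/2)\ln(2ek/d)} .
\]
\end{lemma}

\begin{proof}
The left side is affine and continuous in $f$, so it suffices to treat $f\in\Cc$. For nonempty $V\subseteq\Cc$ and $x\in\X$, let $p_V(x)$ be the infimum of the set
\[
I=\big\{a\in[0,1]:\ \sfat_\gamma(\{f\in V:f(x)\ge a+\gamma\})<\sfat_\gamma(V)\big\}.
\]
This set is upward closed in $[0,1]$ and contains $1$. Let
\[
V_x^{\pm}=\{f\in V:\ \pm(f(x)-p_V(x))>\gamma+1/k\}.
\]
Both sets have smaller dimension than $V$. For $V_x^+$ this holds because $\min(1,p_V(x)+1/k)\in I$. If $V_x^-$ is nonempty, then $a=p_V(x)-1/k$ lies in $[0,1]\setminus I$, so $\{f\in V:f(x)\ge a+\gamma\}$ has the same dimension as $V$. Every $f\in V_x^-$ has $f(x)\le a-\gamma$. If $V_x^-$ also had that dimension, joining two trees under the root $(x,a)$ would give a deeper tree shattered by $V$, which is impossible.

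An \emph{expert} is a word in $\{-,0,+\}^k$ with at most $d$ nonzero letters. There are at most $(2ek/d)^d$ of them. An expert starts with $V=\Cc$ and announces $p_V$ in each round, where $p_\emptyset=0$. If its $t$-th letter is $\pm$, it replaces $V$ by $V_{x_t}^\pm$ after round $t$.

Given $f$, consider the run that updates exactly when $f\in V_{x_t}^\pm$. It always keeps $f$ in $V$, so it updates at most $d$ times and is the run of an expert. Its announcements $p_t$ satisfy
\[
\sum_t b_t\big(f(x_t)-p_t(x_t)\big)\le\gamma\sum_t|b_t|+1+d .
\]
Let $h_t$ be the exponentially weighted average of the experts' announcements, for the affine loss $(b_t)_+-b_tp(x_t)\in[0,1]$. The weights depend only on earlier rounds. Against $J$ experts this rule has regret at most $\sqrt{(k/2)\ln J}$~\cite[Theorem~2.2]{CL06}. Adding the two bounds proves the lemma.
\end{proof}

For $\eps\in(0,1)$ set
\begin{equation}\label{eq:m}
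m(\eps)=\big\lceil C_0\,d\,\eps^{-2}\ln(2/\eps)\big\rceil .
\end{equation}
The absolute constant $C_0$ is chosen so that every $k\ge m(\eps)$ satisfies $d+2+\sqrt{(kd/2)\ln(2ek/d)}\le\eps k$ and $k\ge d$. We now turn the regret bound into a martingale inequality, in the spirit of~\cite{Pis75,RS17}.

\begin{lemma}[Martingales]\label{lem:mart}
Let $F$ be $\Hi$-valued on a countable probability space, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$ be a filtration with $k\ge m(\eps)$, and let $M_t=\E[F\mid\mathcal F_t]$. There are $\mathcal F_{t-1}$-measurable $h_t\in[0,1]^\X$ with
\[
\sum_{t=1}^k\Delta_\gamma(M_t,h_t)\le\eps k,\qquad\text{and}\qquad\sum_{t=1}^k\Delta_{2\gamma}(M_t,M_{t-1})\le2\eps k .
\]
\end{lemma}

\begin{proof}
Run the rule of Lemma~\ref{lem:regret}. In round $t$ give it an $\mathcal F_t$-measurable pair $(x_t,b_t)$ with
\[
b_t\big(M_t(x_t)-h_t(x_t)\big)-\gamma|b_t|\ge(\|M_t-h_t\|-\gamma)_+-1/k ,
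\]
taking $b_t=0$ if $\|M_t-h_t\|\le\gamma$. Then $h_t$ is $\mathcal F_{t-1}$-measurable and $\E[b_tF(x_t)]=\E[b_tM_t(x_t)]$. Apply Lemma~\ref{lem:regret} with $f=F$ and take expectations to get the first bound. By~\eqref{eq:jensen}, $\Delta_\gamma(M_{t-1},h_t)\le\Delta_\gamma(M_t,h_t)$, so~\eqref{eq:triangle} gives the second.
\end{proof}

The second bound extends to $\sigma$-fields that are not nested, by Rota's dilation~\cite{Rot62}. Martingales are used in a similar way to smooth functions on Markov chains in~\cite{MN14}.

\begin{lemma}[Iterated averaging]\label{lem:iter}
Let $G_0$ be $\Hi$-valued on a countable probability space, and let $G_t=\E[G_{t-1}\mid\mathcal G_t]$ for arbitrary $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_k$. If $k\ge m(\eps)$, then $\sum_{t=1}^k\Delta_{2\gamma}(G_{t-1},G_t)\le2\eps k$.
\end{lemma}

\begin{proof}
Draw a point $\omega_k$ from the space. For $t=k,\dots,1$, draw $\omega_{t-1}$ from the conditional law on the atom of $\mathcal G_t$ that contains $\omega_t$. Each $\omega_t$ has the original law, and
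\[
\E[G_0(\omega_0)\mid\omega_k,\dots,\omega_t]=G_t(\omega_t).
\]
Since $G_t(\omega_t)=G_t(\omega_{t-1})$, the increment $G_{t-1}(\omega_{t-1})-G_t(\omega_t)$ of this martingale has the law of $G_{t-1}-G_t$. Apply Lemma~\ref{lem:mart}.
\end{proof}

\section{Online learning implies high-probability stability}\label{sec:main}

All three parts of Result~\ref{res:main} follow from one trade-off.

\begin{theorem}\label{thm:main}
Let $\sfat_\gamma(\Cc)\le d$ and $\alpha,\beta,\zeta,\tau\in(0,1)$. Let $K,L\ge1$ be integers with $\binom{K+L}{K}\ge m(\tau/32)$, where $m(\cdot)$ is given by~\eqref{eq:m}. Then $\Cc$ has a deterministic $(T,1-\beta,r)$-stable learner with loss $\alpha$ at tolerance $r+2\zeta+\tau$, where
\[
r=(2K+1)\gamma+\tau,\qquad T=O\Big(\frac{\log(2/\beta)}{\alpha}\Big)\cdot m\Big(\frac{\tau}{16K}\Big)^{L}.
\]
For $\beta\ge1/4$, the output can be taken to lie in $\Hi$.
\end{theorem}

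For finite-dimensional quantum states, the last sentence says that the output is a density matrix, with no orthogonality assumption on the measurements. Sections~\ref{sec:forget} and~\ref{sec:schedule} treat a known prior, and Section~\ref{sec:final} removes the prior. Throughout we set
\[
\eps=\frac{\tau}{16K},\qquad m=m(\eps),\qquad n_\ell=\lceil1/\alpha\rceil\,m^\ell\quad(0\le\ell\le L).
\]

\subsection{Retaining and forgetting examples}\label{sec:forget}

Fix $\zeta'>0$. Let $v$ be a random index from a finite set. For each value of $v$, let $P_v$ be a countably supported $\zeta'$-source for some $c_v\in\Cc$. Given $v$, draw $S=(z_1,\dots,z_{n_L})$ from $P_v^{n_L}$, and write $z_i=(x_i,y_i)$. On functions of $(v,S)$ define the operators
\[
\Qo=\E[\,\cdot\mid S],\qquad\Ro_\ell=\E[\,\cdot\mid v,z_1,\dots,z_{n_\ell}].
\]
Call a function \emph{$\ell$-symmetric} if it is invariant under permutations of the first $n_\ell$ examples. Functions of $v$ alone are $\ell$-symmetric for every $\ell$. Such permutations preserve the law of $(v,S)$, so $\Qo$ and all $\Ro_j$ with $j\ge\ell$ preserve $\ell$-symmetry.

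\begin{lemma}[Forgetting]\label{lem:forget}
Let $0\le\ell<L$, and let $F$ be $\Hi$-valued and $(\ell+1)$-symmetric. There are functions $h\in[0,1]^\X$ and $g\in\Hi$, depending on $v$ alone, with
\[
\Delta_\gamma(\Ro_\ell F,h)\le\eps\qquad\text{and}\qquad\Delta_{2\gamma}(\Ro_\ell F,g)\le2\eps .
\]
\end{lemma}

\begin{proof}
The argument resembles the bound for random access codes~\cite{Nay99}. Split the first $n_{\ell+1}$ examples into consecutive blocks $O_1,\dots,O_m$ of size $n_\ell$. Apply Lemma~\ref{lem:mart} with $\mathcal F_j=\sigma(v,O_1,\dots,O_j)$. Some $j$ has $\Delta_\gamma(M_j,h_j)\le\eps$.

Now condition on $(v,O_j)$. This turns $M_j$ into $\E[F\mid v,O_j]$. It turns $h_j$ into $h:=\E[h_j\mid v]$, because $O_j$ is independent of the earlier blocks given $v$. By symmetry, $(v,\E[F\mid v,O_j])$ has the same law as $(v,\Ro_\ell F)$. So~\eqref{eq:jensen} gives the first bound.

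Conditioning further on $v$ gives $\Delta_\gamma(g,h)\le\eps$ for $g=\E[F\mid v]$. The second bound follows from~\eqref{eq:triangle}.
\end{proof}

\subsection{The binomial schedule}\label{sec:schedule}

Consider a word $\ell_1\cdots\ell_w$ of nonnegative integers. The \emph{parent} of a position $t\ge1$ is the largest $s\in[1,t-1]$ with $\ell_s\le\ell_t$, or $0$ if there is none. Position $0$ has \emph{depth} $0$. Every other position has depth one more than its parent. The recursion below is the one familiar from binomial checkpointing~\cite{Gri92}.

\begin{lemma}\label{lem:word}
For all $K,L\ge0$ there is a word $W(K,L)$ over $\{0,\dots,L-1\}$, of length $\binom{K+L}{K}-1$, in which every position has depth at most $K$.
\end{lemma}

\begin{proof}
If $K=0$ or $L=0$, take the empty word. Otherwise concatenate three pieces: $W(K,L-1)$ with every letter increased by one, the single letter $0$, and $W(K-1,L)$. The length follows from Pascal's rule. Depths in the first piece are unchanged, and the middle letter has depth $1$. In the last piece the middle letter takes the role of position $0$, so every depth rises by one.
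\end{proof}

\begin{lemma}[Stability for a known prior]\label{lem:prior}
There are $A\in\Hi$ depending on $S$ alone, and $h\in[0,1]^\X$ depending on $v$ alone, such that
\[
\Delta_{(2K+1)\gamma}(A,h)\le\tau/4,
\]
and almost surely $|A(x_i)-y_i|\le\zeta'$ for all $i\le n_0$.
\end{lemma}

\begin{proof}
Let $k=\binom{K+L}{K}$ and $W(K,L)=\ell_1\cdots\ell_{k-1}$. Define
\[
F_0=c_v,\qquad F_t=\Ro_{\ell_t}\Qo F_{t-1}\quad(1\le t\le k-1).
\]

\emph{Every $F_t$ is close to a function of $v$.} We claim that if $t$ has depth $j$, then some $\Hi$-valued function $g_t$ of $v$ satisfies
\begin{equation}\label{eq:ind}
\Delta_{2j\gamma}(F_t,g_t)\le2j\eps .
\end{equation}
For $t=0$ take $g_0=c_v$. Now let $t\ge1$ have parent $s$, and put
\[
G=\Qo\,(\Ro_{\ell_{t-1}}\Qo)\cdots(\Ro_{\ell_{s+1}}\Qo)\,g_s ,
\]
which is $\Qo g_s$ if $s=t-1$. The product of conditional expectations that sends $F_s$ to $F_t$ sends $g_s$ to $\Ro_{\ell_t}G$. By induction and~\eqref{eq:jensen},
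\[
\Delta_{2(j-1)\gamma}(F_t,\Ro_{\ell_t}G)\le2(j-1)\eps .
\]
By the definition of the parent, $\ell_{s+1},\dots,\ell_{t-1}$ are all at least $\ell_t+1$. Hence $G$ is $(\ell_t+1)$-symmetric. It is also $\Hi$-valued. The second bound of Lemma~\ref{lem:forget} now proves~\eqref{eq:ind}.

Using the first bound of Lemma~\ref{lem:forget} in the last step instead, and recalling that $j\le K$, we get a function $h^{(t)}$ of $v$ with
\begin{equation}\label{eq:center}
\Delta_{(2K-1)\gamma}(F_t,h^{(t)})\le2K\eps=\tau/8 .
\end{equation}
This also holds for $t=0$, with $h^{(0)}=c_v$.

\emph{Some $F_t$ is close to a function of $S$.} The sequence $F_0,\Qo F_0,F_1,\dots,F_{k-1},\Qo F_{k-1}$ is produced by $2k-1\ge m(\tau/32)$ conditional expectations. By Lemma~\ref{lem:iter},
\[
\sum_{t=0}^{k-1}\Delta_{2\gamma}(F_t,\Qo F_t)\le(2k-1)\frac{\tau}{16}\le\frac{k\tau}{8}.
\]
Choose $t$ with $\Delta_{2\gamma}(F_t,\Qo F_t)\le\tau/8$, and set $A=\Qo F_t$ and $h=h^{(t)}$. Then~\eqref{eq:center} and~\eqref{eq:triangle} give the distance bound.

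Finally, $|F_0(x_i)-y_i|\le\zeta'$ for all $i\le n_0$. Each of our operators conditions on $z_1,\dots,z_{n_0}$, so it preserves these convex constraints.
\end{proof}

\subsection{Final algorithm}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The learner first rounds each label to a fixed finite grid in $[0,1]$, moving it by at most $\tau/2$. Put $\zeta'=\zeta+\tau/2$. The rounded examples come from a member of the set $\mathcal P$ of countably supported $\zeta'$-sources with labels in the grid.

\emph{Removing the prior.} Call a rounded sample $S$ of size $n_L$ \emph{feasible} if some concept fits all its labels to within $\zeta'$. A \emph{strategy} consists of
\begin{itemize}
\item for each feasible $S$, a function $A_S\in\Hi$ with $|A_S(x_i)-y_i|\le\zeta'$ for all $i\le n_0$;
\item for each $P\in\mathcal P$, a function $h_P\in[0,1]^\X$.
\end{itemize}
Strategies form a nonempty convex set that is compact in the product topology. For each $P\in\mathcal P$, the cost
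\[
\Lambda_P=\E_{S\sim P^{n_L}}\big(\|A_S-h_P\|-(2K+1)\gamma\big)_+
\]
is convex in the strategy. It is also lower semicontinuous, as a countable sum of nonnegative lower semicontinuous functions.

Fix a finite subset of $\mathcal P$. For every prior on it, Lemma~\ref{lem:prior} gives a strategy of average cost at most $\tau/4$; the coordinates that the lemma leaves unspecified may take any allowed values. By the minimax theorem~\cite{Sio58}, a single strategy has $\Lambda_P\le\tau/4$ for all $P$ in the subset. The closed sets $\{\Lambda_P\le\tau/4\}$ therefore have the finite intersection property, and some strategy belongs to all of them.

Let the learner output $A_S$, or any fixed concept if $S$ is not feasible. By Markov's inequality, for every $P\in\mathcal P$,
\begin{equation}\label{eq:34}
\Pr\big[\|A_S-h_P\|\le r\big]\ge3/4 .
\end{equation}

\emph{Accuracy.} As in~\cite{BLM20,AQS21}, stability and consistency force the center to be accurate. Let $c$ be the target. On the event in~\eqref{eq:34}, $|h_P(x_i)-c(x_i)|\le r+2\zeta'$ for all $i\le n_0$. Since $h_P$ does not depend on the sample,
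\[
\big(1-\Loss_D(h_P,c,r+2\zeta')\big)^{n_0}\ge3/4 .
\]
The loss is thus at most $\ln(4/3)/n_0\le\alpha$.

\emph{Confidence.} If $\beta<1/4$, run the learner on an odd number $O(\log(2/\beta))$ of independent samples and output the pointwise median. By Hoeffding's inequality, with probability at least $1-\beta$ more than half of the outputs are within $r$ of $h_P$. In that case the median is within $r$ of $h_P$ too.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
For items~1 and~2 take $\gamma=2\zeta$ and $\tau=\zeta/4$, and let $k_0=m(\tau/32)=O(d\zeta^{-2}\log(1/\zeta))$.

For item~1, the choice $L=\lceil Kk_0^{1/K}\rceil$ is admissible because $\binom{K+L}{K}\ge(L/K)^K$. Theorem~\ref{thm:main} gives the stated sample size, with radius $(4K+\frac94)\zeta$ and tolerance $(4K+\frac92)\zeta$. Move each value of the center towards the target's value by $\zeta/2$, stopping if the two meet. The radius becomes at most $(4K+\frac{11}4)\zeta$, and the tolerance becomes $(4K+4)\zeta$.

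For item~2 take $K=L=\lceil\log_2k_0\rceil$ and use $\binom{2K}{K}\ge2^K$.

For item~3 take $L=\lceil p\rceil+1$, $\tau=r/2$ and $\gamma=r/(6K)$, so that the radius is at most $r$. Apply Theorem~\ref{thm:main} with the dimension bound $\lceil\Gamma(6K/r)^p\rceil$. Then $m(\tau/32)\le C_p\Gamma K^pr^{-p-3}$ for a constant $C_p$, while $\binom{K+L}{K}\ge K^{p+1}/L!$. So $K=\lceil L!\,C_p\Gamma r^{-p-3}\rceil$ is admissible, and $m(\tau/(16K))^L=(2\Gamma/r)^{O_p(1)}$.
\end{proof}

\section{Implications for quantum learning}

We now prove Result~\ref{res:quantum}. Let $\X=\{E:0\preceq E\preceq I\}$, and identify an $n$-qubit state $\rho$ with the function $E\mapsto\Tr(E\rho)$. Then $\|\rho-\sigma\|$ is the trace distance. We write $\mathsf S(\cdot\|\cdot)$ for the relative entropy in nats.

\subsection{A quadratic upper bound}

We use the entropy regularizer, as in~\cite{ACHKN18}, together with the replace-one analysis of regularized risk minimization~\cite{BE02,SSSS10}.

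\begin{theorem}\label{thm:qupper}
Let $\U$ be a nonempty class of $n$-qubit states. Let $\omega$ be a full-rank state, and suppose $\mathsf S(\rho\|\omega)\le\chi$ for all $\rho\in\U$, where $\chi\ge1$. Let $\alpha,\zeta,r\in(0,1)$, $\lambda=\chi/(\alpha\zeta^2)$ and $T\ge8\chi^2/(\alpha\zeta^2r^2)$. The learner that minimizes
\[
\mathsf S(\sigma\|\omega)+\frac\lambda T\sum_{i=1}^T\big(|\Tr(E_i\sigma)-y_i|-\zeta\big)_+^2
\]
over the closed convex hull of $\U$ is $(T,3/4,r)$-stable with loss $\alpha$ at tolerance $3\zeta$.
\end{theorem}

Taking $\omega=I/2^n$, $\chi=n$ and $r=\zeta$ gives the upper bound in Result~\ref{res:quantum}.

\begin{proof}
Write $\phi=\mathsf S(\cdot\|\omega)$. For $\sigma_t=t\sigma+(1-t)\sigma_0$, the quantum Pinsker inequality gives
\[
t\phi(\sigma)+(1-t)\phi(\sigma_0)-\phi(\sigma_t)=t\,\mathsf S(\sigma\|\sigma_t)+(1-t)\,\mathsf S(\sigma_0\|\sigma_t)\ge2t(1-t)\|\sigma-\sigma_0\|^2 .
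\]
Suppose $\Phi$ is $\phi$ plus a convex function, and $\sigma_0$ minimizes $\Phi$ over the hull. Dividing by $t$ and letting $t\to0$ yields
\begin{equation}\label{eq:strong}
\Phi(\sigma)-\Phi(\sigma_0)\ge2\|\sigma-\sigma_0\|^2
\end{equation}
for all $\sigma$ in the hull.

For $z=(E,y)$ put $u(\sigma,z)=(|\Tr(E\sigma)-y|-\zeta)_+$, which is $1$-Lipschitz in $\sigma$. Let $\mathcal L$ and $\widehat{\mathcal L}$ be the population and empirical means of $u^2$. Let $\sigma^*$ minimize $\phi+\lambda\mathcal L$, and let $\widehat\sigma$ be the output. Both losses vanish at the target $\rho$, so
\[
\mathcal L(\sigma^*)\le\chi/\lambda=\alpha\zeta^2\qquad\text{and}\qquad\widehat{\mathcal L}(\widehat\sigma)\le\chi/\lambda .
\]
An error above $3\zeta$ forces $u>\zeta$. Hence $\Loss_D(\sigma^*,\rho,3\zeta)\le\alpha$.

Let $\sigma'$ be the output when $z_1$ is replaced by a fresh example $z'$. Put $\delta=\|\widehat\sigma-\sigma'\|$ and
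\[
Y=u(\sigma',z_1)^2-u(\widehat\sigma,z_1)^2+u(\widehat\sigma,z')^2-u(\sigma',z')^2,\qquad Z=u(\sigma',z_1)+u(\widehat\sigma,z').
\]
Adding~\eqref{eq:strong} for the two empirical objectives gives $4\delta^2\le\lambda Y/T$. Since $a^2-b^2\le2a(a-b)$, we also have $Y\le2\delta Z$. Therefore $Y\le\lambda Z^2/T$.

Let $g=\E[\mathcal L(\widehat\sigma)-\widehat{\mathcal L}(\widehat\sigma)]$. By symmetry $\E Y=2g$ and $\E Z^2\le4\,\E\mathcal L(\widehat\sigma)$, so
\[
g\le\frac{2\lambda}{T}\,\E\mathcal L(\widehat\sigma)\le\frac{2\lambda}{T}\Big(g+\frac\chi\lambda\Big).
\]
As $T\ge4\lambda$, this gives $g\le4\chi/T$. Finally, \eqref{eq:strong} and the empirical optimality of $\widehat\sigma$ give
\[
2\,\E\|\widehat\sigma-\sigma^*\|^2\le\E(\phi+\lambda\mathcal L)(\widehat\sigma)-(\phi+\lambda\mathcal L)(\sigma^*)\le\lambda g\le r^2/2 .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{A matching lower bound}

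\begin{theorem}\label{thm:qlower}
There is an absolute constant $C$, and for each $B\ge1$ a constant $c_B>0$, such that the following holds for $\zeta\le c_B$, $\alpha\le1/100$ and $n\ge C\ln(1/\zeta)$. Every $(T,3/4,B\zeta)$-stable learner for $n$-qubit states with loss $\alpha$ at tolerance $B\zeta$ has
\[
T\ge c_B\,\frac{n^2}{\alpha\zeta^4}.
\]
The learner may be randomized and may output arbitrary functions.
\end{theorem}

\begin{proof}
We use the affinity $\int\sqrt{\nu\nu'}$ of two densities. It is multiplicative over products, and affinity at least $1-\eps$ implies total variation distance at most $\sqrt{2\eps}$.

Let $c_1\le1$ be a small constant depending on $B$, and assume that $\zeta$ is small in terms of $B$ and $c_1$. Put
\[
q=\lfloor c_1n/\zeta^2\rfloor,\qquad\theta=80B\zeta/q,\qquad M=\lceil200\sqrt q\,\rceil,\qquad W=\{\theta a:a\in\mathbb Z,\ |a|\le M\}^q,
\]
and let $\Psi(t)=\frac12+\frac14\sin t$. Every $w\in W$ has $|w_j|=O(B\zeta/\sqrt q)$ for all $j$.

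\medskip\noindent\emph{Step 1: the states.} We construct $n$-qubit states $\rho_w$ and measurements $E_x$ such that
\begin{equation}\label{eq:realize}
|\Tr(E_x\rho_w)-\Psi(\ip wx)|\le\zeta/2\qquad\text{for all }w\in W,\ x\in\{\pm1\}^q\cup\{0\}.
\end{equation}
Let $\varphi=1/\sqrt q$ and $\mu_j=\tan w_j/\tan\varphi$. Then $|\mu_j|=O(B\zeta)$, which is at most $1$ for small $\zeta$. For uniform $s\in\{\pm1\}^q$, the function $J_w(s)=\prod_j(1+\mu_js_j)$ is a probability density. For $x\in\{\pm1\}^q$,
\[
\E_s\big[J_w(s)e^{i\varphi\ip sx}\big]=\prod_j(\cos\varphi+i\mu_jx_j\sin\varphi)=\kappa_we^{i\ip wx},\qquad\kappa_w=\frac{\cos^q\varphi}{\prod_j\cos w_j}\ge\frac12 .
\]
Define the density $G_w=1+(J_w-1)/(2\kappa_w)$ and the function $a_x(s)=\frac12+\frac12\sin(\varphi\ip sx)$. Then $\E[G_wa_x]=\Psi(\ip wx)$, and this also holds for $x=0$. If $c_1$ is small enough,
\[
\E G_w^2\le\E J_w^2=\prod_j(1+\mu_j^2)\le e^{O(B^2\zeta^2q)}\le H:=2^{n/4}.
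\]

We reduce the dimension by random sampling, as in Newman's theorem~\cite{New91}. The truncation $G'_w=\min(G_w,20H/\zeta)$ satisfies $\E[G_w-G'_w]\le\zeta/20$. Draw $2^n$ independent uniform points $s^{(b)}$. By Hoeffding's inequality and a union bound, $O(H^2\zeta^{-4}q\log(2q))$ points suffice for the following event to have positive probability: the empirical means of all the functions $G'_w$ and $G'_wa_x$ are within $\zeta/20$ of their expectations. Our $2^n$ points are enough when $n\ge C\ln(1/\zeta)$.

Fix points for which this event holds. Let $E_x$ be diagonal with entries $a_x(s^{(b)})$, and let $\rho_w$ be diagonal with entries proportional to $G'_w(s^{(b)})$. Then $\Tr(E_x\rho_w)$ is a ratio whose numerator is within $\zeta/10$ of $\Psi(\ip wx)$ and whose denominator is within $\zeta/10$ of $1$. This proves~\eqref{eq:realize}.

\medskip\noindent\emph{Step 2: the sources.} Let $U=((x_i,u_i))_{i\le T}$ have all its entries independent. Each $x_i$ is uniform in $\{\pm1\}^q$ with probability $100\alpha$, and is $0$ otherwise. Each $u_i$ has density $\psi^2$, where $\psi(u)=\zeta^{-1/2}\cos(\pi u/(2\zeta))$ on $[-\zeta,\zeta]$ and $\psi=0$ elsewhere. Let $\nu$ be the density of $U$. By~\eqref{eq:realize},
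\[
S(w,U)=\Big(\big(E_{x_i},\ \Psi(\ip w{x_i}+u_i)\big)\Big)_{i\le T}
\]
is a sample from a $\zeta$-source for $\rho_w$. Let $h_w$ be the learner's center for this state and source.

For $\delta\in\mathbb R^q$ define $\delta\cdot U=((x_i,u_i-\ip\delta{x_i}))_{i\le T}$. Then
\begin{equation}\label{eq:same}
S(w+\delta,\delta\cdot U)=S(w,U).
\end{equation}
Since $\int(\psi')^2=\pi^2/(4\zeta^2)$, the density $\psi^2$ has affinity at least $1-\pi^2\theta^2/(8\zeta^2)$ with its translates by $\pm\theta$. So for each basis vector $e_j$, the laws of $U$ and $(\pm\theta e_j)\cdot U$ have total variation distance at most
\[
5\pi\sqrt{\alpha T}\,\theta/\zeta=400\pi B\sqrt{\alpha T}/q .
\]
We will derive a contradiction from the assumption that this is at most $1/100$. That shows $T=\Omega_B(q^2/\alpha)$, which is the theorem.

\medskip\noindent\emph{Step 3: a Metropolis sweep.} Draw $\xi\in\{\pm1\}^q$ uniformly and independently of $U$, and set $U_0=U$. For $j=1,\dots,q$, propose $U^*=(\theta\xi_je_j)\cdot U_{j-1}$. Set $U_j=U^*$ with probability $\min\{1,\nu(U^*)/\nu(U_{j-1})\}$, and $U_j=U_{j-1}$ otherwise.

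The sign $\xi_j$ is independent of $U_{j-1}$, and the two possible proposals are mutually inverse translations. So this is a Metropolis step, and it preserves $\nu$. Its rejection probability equals the total variation distance from Step~2, which is at most $1/100$. At the end we have
\[
U':=U_q=\delta\cdot U\sim\nu,\qquad\delta_j\in\{0,\theta\xi_j\},\qquad\Pr[\ip\delta\xi<\theta q/2]\le2/100,
\]
where the last bound is Markov's inequality for the number of rejections.

\medskip\noindent\emph{Step 4: a nearly shift-invariant prior.} Independently of everything above, draw the coordinates of $w$ independently with $\Pr[w_j=\theta a]=M^{-1}\cos^2(\pi a/(2M))$ for $|a|<M$. Put $w'=w+\delta$, which lies in $W$.

The law of one coordinate has affinity $\cos(\pi/(2M))$ with its shifts by $\pm\theta$. Hence, for each fixed $\delta$, the laws of $w$ and $w+\delta$ are at distance at most $\pi\sqrt q/(2M)\le1/100$. It follows that $(w',U',\xi)$ is within total variation distance $1/100$ of $(w,U',\xi)$. In the latter triple, $w$ is independent of $(U',\xi)$.

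\medskip\noindent\emph{Step 5: the contradiction.} By~\eqref{eq:same}, $S(w,U)=S(w',U')$. Run the learner once on this sample, with independent coins, and call the output $f$. The following statements fail with at most the probabilities shown:
\[
\begin{array}{ll}
\|f-h_w\|\le B\zeta & \quad 1/4\\
\|f-h_{w'}\|\le B\zeta & \quad 1/4+1/100\\
|h_w(E_\xi)-\Tr(E_\xi\rho_w)|\le B\zeta & \quad 1/100\\
|h_{w'}(E_\xi)-\Tr(E_\xi\rho_{w'})|\le B\zeta & \quad 2/100\\
\ip\delta\xi\ge\theta q/2 & \quad 2/100\\
|\ip w\xi|\le1/2 & \quad 1/100 .
\end{array}
\]
The first line is stability. The third holds because the loss is at most $\alpha$ and the cube carries mass $100\alpha$. The second and fourth follow from these by Step~4. The fifth is Step~3. The last is Chebyshev's inequality, since $\sum_jw_j^2=O(B^2\zeta^2)$.

The probabilities sum to less than $1$, so some outcome satisfies all six statements. The first four, with~\eqref{eq:realize}, give
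\[
|\Psi(\ip{w'}\xi)-\Psi(\ip w\xi)|\le4B\zeta+\zeta\le5B\zeta .
\]
On the other hand, $\theta q\le1/2$, so both arguments of $\Psi$ lie in $[-1,1]$. There $\Psi'>1/8$, and the two arguments differ by at least $\theta q/2=40B\zeta$. The difference therefore exceeds $5B\zeta$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aar07} S.~Aaronson. The learnability of quantum states. \emph{Proc.\ R.\ Soc.\ A}, 2007.
\bibitem{ACHKN18} S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale and A.~Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.
\bibitem{AQS21} S.~Arunachalam, Y.~Quek and J.~Smolin. Private learning implies quantum stability. arXiv:2102.07171, 2021.
\bibitem{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{BLM20} M.~Bun, R.~Livni and S.~Moran. An equivalence between private classification and online prediction. \emph{FOCS}, 2020.
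\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CMY23} Z.~Chase, S.~Moran and A.~Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
\bibitem{GGKM21} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. \emph{STOC}, 2021.
\bibitem{Gol21} N.~Golowich. Differentially private nonparametric regression under a growth condition. \emph{COLT}, 2021.
\bibitem{Gri92} A.~Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optim.\ Methods Softw.}, 1992.
\bibitem{HIY25} M.~Hopkins, R.~Impagliazzo and C.~Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem{JKT20} Y.~H.~Jung, B.~Kim and A.~Tewari. On the equivalence between online and private learnability beyond binary classification. \emph{NeurIPS}, 2020.
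\bibitem{LMPS26} K.~G.~Larsen, M.~E.~Mathiasen, C.~Pabbaraju and C.~Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{Lyu25} X.~Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.
\bibitem{MN14} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ.\ Math.\ IH\'ES}, 2014.
\bibitem{MY26} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem{Nay99} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. \emph{FOCS}, 1999.
\bibitem{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inform.\ Process.\ Lett.}, 1991.
\bibitem{Pis75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J.\ Math.}, 1975.
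\bibitem{RS17} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017.
\bibitem{RST10} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: random averages, combinatorial parameters, and learnability. \emph{NeurIPS}, 2010.
\bibitem{Rot62} G.-C.~Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull.\ Amer.\ Math.\ Soc.}, 1962.
\bibitem{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J.\ Math.}, 1958.
\end{thebibliography}

\end{document}
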